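\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\harm}{hm}
\DeclareMathOperator{\loss}{loss}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\title{Non-Interactive Locally Private Hypothesis Selection with\\ Optimal Sample Complexity and Factor $\tilde O(\sqrt{\log k})$}
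\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hypothesis selection under $\ve$-local differential privacy when no interaction is allowed.
There are $k$ known distributions, each user holds one sample from an arbitrary distribution $p$, and $\OPT$ is the total variation distance from $p$ to the nearest known distribution.
We give a protocol which uses $O(k\log k/(\alpha^2\ve^2))$ samples and selects a distribution within distance $O(\sqrt{\log k}\,\log\log k)\cdot\OPT+\alpha$ of $p$.
This sample complexity is optimal up to a constant factor for non-interactive protocols, even when $\OPT=0$.

To reach error $\alpha$, the non-interactive protocol of Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang uses $O(k\log^3k/(\alpha^4\ve^2))$ samples and requires $\OPT\ll\alpha^2/\log k$.
We improve both the number of samples and the requirement on $\OPT$.
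Known non-interactive protocols with a constant approximation factor use $\tilde O(k^{3/2})$ samples or more.
Our main tool is a fractional expander decomposition of weighted graphs.
We apply it recursively, so that the sparsity of what one level leaves untested pays for better expansion at the next.
\end{abstract}

\section{Introduction}

In \emph{hypothesis selection}, we are given $k$ candidate distributions and samples from an unknown distribution $p$, and we must choose a candidate which is nearly as close to $p$ as the best one.
The special case in which $p$ is one of the candidates is \emph{$k$-wise simple hypothesis testing}.
Without privacy constraints, a number of samples logarithmic in $k$ suffices for both problems~\cite{Yat85,DL01}.
The same holds under central differential privacy~\cite{BKSW19}.

Under \emph{local differential privacy} (LDP), every user randomizes their own sample before releasing it.
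Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang~\cite{GKK20} showed that hypothesis selection then needs $\Omega(k)$ samples, and that $\tilde O(k)$ suffice with $O(\log\log k)$ rounds of interaction.
Pour, Ashtiani, and Asoodeh~\cite{PAA24} improved the upper bound to $O(k)$.

Less is known about \emph{non-interactive} protocols, in which all users speak once and simultaneously.
Here the lower bound is $\Omega(k\log k)$~\cite{Ull18,GKK20}, and the known upper bounds are of two kinds.
The first uses $\tilde O(k)$ samples, but its error is governed by the \emph{square root} of the distance from $p$ to the best candidate, and its dependence on the accuracy is quartic~\cite{GKK20}.
The second, due to Kamath, Pour, Regehr, and Woodruff~\cite{KPRW25}, has a constant approximation factor, but uses $\tilde O(k^{3/2})$ samples.
How good an approximation can a non-interactive protocol achieve if it is given only as many samples as the lower bound demands?

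\subsection{Results, Techniques, and Discussion}

We use the formulation of~\cite{GKK20}. Throughout, $k\ge4$ and logarithms are in base $2$.

\begin{definition}
Let $\cQ=\{q_1,\dots,q_k\}$ be known distributions, let $p$ be an unknown distribution on the same domain, and let $\OPT=\min_{q\in\cQ}\dtv(p,q)$.
A protocol which receives i.i.d.\ samples from $p$ has \emph{agnostic approximation factor} $c$ and \emph{accuracy} $\alpha$ if its output $\hat q\in\cQ$ satisfies $\dtv(p,\hat q)\le c\cdot\OPT+\alpha$.
In \emph{$k$-wise simple hypothesis testing}, the members of $\cQ$ are at pairwise distance at least $\alpha$, we are promised that $p\in\cQ$, and the output must equal $p$.
\end{definition}

Our main result is the following.\footnote{We write $A\ll B$, or $B\gg A$, if $A\le cB$ for a sufficiently small absolute constant $c>0$. All constants hidden in $O(\cdot)$ are absolute.}

\begin{theorem}\label{thm:main}
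Let $\ve\in(0,1]$ and $\alpha,\beta\in(0,1)$, and let $\cQ$ be any set of $k$ distributions.
There is a non-interactive $\ve$-LDP protocol which, given
\[
n\gg\frac{k\log(k/\beta)}{\alpha^2\ve^2}
\]
samples from any distribution $p$, outputs $\hat q\in\cQ$ such that, with probability at least $1-\beta$,
\[
\dtv(p,\hat q)\le O\big(\sqrt{\log k}\,\log\log k\big)\cdot\OPT+\alpha .
\]
\end{theorem}

Theorem 1.3 of~\cite{GKK20} reaches error $\alpha$ with probability $1-1/k^2$ when $n\gg k\log^3k/(\alpha^4\ve^2)$ and $\OPT\ll\alpha^2/\log k$.
Theorem~\ref{thm:main} reaches the same conclusion when $n\gg k\log k/(\alpha^2\ve^2)$ and $\OPT\ll\alpha/(\sqrt{\log k}\log\log k)$.
Table~\ref{tab:compare} summarizes the non-interactive bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Protocol & Samples & Error\\
\hline
Round-robin~\cite{GKK20} & $O(k^2\log k/(\alpha^2\ve^2))$ & $O(\OPT)+\alpha$\\
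Scheff\'e graph~\cite{KPRW25} & $O(k^{3/2}\log^{3/2}k/(\alpha^2\ve^2))$ & $13\cdot\OPT+\alpha$\\
Log-likelihood~\cite{GKK20} & $O(k\log^3k/(\alpha^4\ve^2))$ & $O(\sqrt{\OPT\cdot\log k})+\alpha$\\
Theorem~\ref{thm:main} & $O(k\log k/(\alpha^2\ve^2))$ & $O(\sqrt{\log k}\log\log k)\cdot\OPT+\alpha$\\
\hline
Lower bound~\cite{Ull18,GKK20} & $\Omega(k\log k/(\alpha^2\ve^2))$ & $\alpha$, even if $\OPT=0$\\
\hline
\end{tabular}
\caption{Non-interactive $\ve$-LDP hypothesis selection, for $\ve<1$ and constant failure probability.}
\label{tab:compare}
\end{table}

Run with accuracy $\alpha/2$, our protocol solves $k$-wise simple hypothesis testing.
Together with the lower bound (Theorem~\ref{thm:lb}), this closes the gap of $\log^2k/\alpha^2$ left in~\cite{GKK20}.

\begin{corollary}\label{cor:simple}
For $\ve\in(0,1)$, $\alpha\ll1$, and $k\gg1$, the sample complexity of non-interactive $\ve$-LDP $k$-wise simple hypothesis testing is $\Theta\big(\frac{k\log k}{\alpha^2\ve^2}\big)$.
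\end{corollary}

For the same reason, no approximation factor, however large, allows asymptotically fewer samples than Theorem~\ref{thm:main} uses at constant $\beta$.
Our factor is not constant, so in the terminology of~\cite{GKK20} we solve \emph{weak} hypothesis selection.
We do not settle whether a constant factor is possible with $\tilde O(k)$ samples, and the protocol of~\cite{KPRW25} has the better factor when $k^{3/2}$ samples are affordable.
We also make no claim about the time needed to compute the protocol from $\cQ$.

\smallskip
Our protocol compares every pair of well-separated hypotheses, and it computes many comparisons from the same messages.
A user holding $x$ privately releases a vector $z_x$ of norm at most one.
To compare the pair $e$, the server projects the average message on a vector $u_e$, and so estimates the mean of the test function $f_e(x)=\langle u_e,z_x\rangle$.
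The number of samples is governed by $\|u_e\|_2^2$.
The approximation factor is governed by $\max_x|f_e(x)|$, since $p$ may put its stray mass wherever $f_e$ is largest.
Our main technical result controls both quantities at once.

\begin{theorem}[Informal version of Theorem~\ref{thm:tests}]
For all pairs of hypotheses at $\ell_1$ distance at least $r$, there are tests $f_e(x)=\langle u_e,z_x\rangle$ whose means under the two hypotheses differ by $r$, such that $\|z_x\|_2\le1$, $\|u_e\|_2^2=O(k)$, and $|f_e(x)|=O(\sqrt{\log k}\log\log k)$.
\end{theorem}

By duality, it is enough to find tests which work on average over the edges of an arbitrary weighted graph on the hypotheses.
A point $x$ defines the function $y(a)=q_a(x)$ on the vertices.
For any $\psi:\R\to\R$, the edge function $(a,b)\mapsto\psi(y(a))-\psi(y(b))$ lies in a fixed space of dimension less than $k$, which makes it cheap to release.
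The log-likelihood test of~\cite{GKK20} has this form, with $\psi=\log$ after a flattening step.
We instead decompose the graph into overlapping pieces, and choose a monotone $\psi$ separately for each piece and each $x$.
The aim is to keep the range of $\psi$ small.

We show that at a multiplicative cost of about $k^{\delta}$ in the number of samples, all pieces can be made to expand spectrally at rate $\delta$.
On such a piece, a function $\psi$ with range $O(\sqrt{J/\delta})$ accounts for all the variation of $y$, except for a remainder which lives on about a $2^{-J}$ fraction of the edges.
Used once, with $\delta\approx1/\log k$ and $J\approx\log k$, this gives range $O(\log k)$.
To do better, we stop at a constant $J$.
A test for the remainder is sparse, so it has small Euclidean norm, and this saving pays for decomposing each piece again with a larger $\delta$.
We continue in this way, doubling $J$ and $\delta$ together.
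The ratio $J/\delta$ remains $O(\log k)$, the costs form a convergent series, and the process ends after $O(\log\log k)$ levels.

Section~\ref{sec:protocol} gives the protocol, and Section~\ref{sec:tests} constructs the tests.

\subsection{Related Work}

Hypothesis selection by pairwise tests goes back to Yatracos~\cite{Yat85} and Devroye and Lugosi~\cite{DL01}; see~\cite{KST26} for recent work on its running time.
The works closest to ours are~\cite{GKK20,KPRW25}.
The latter observed that a test need only witness a fraction of the distance between two hypotheses, and used this to reduce the number of distinct queries.
It also refuted a strengthening of the flattening lemma, proposed in~\cite[Question 4.4]{GKK20} as a route to a $1/\alpha^2$ dependence.
Our proof obtains this dependence without flattening.
A separate line of work optimizes a single private channel for given hypotheses, rather than the number of samples~\cite{GNCI26,Rav26}.

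Answering many linear queries through a Euclidean factorization is the factorization mechanism, studied in the local model by Edmonds, Nikolov, and Ullman~\cite{ENU20}.
If the bound on $|f_e(x)|$ is relaxed to $\sqrt k$, then the required factorization follows from the classical fact that the identity of a $k$-dimensional normed space has $2$-summing norm $\sqrt k$~\cite{GG71}.
The difficulty lies in making the tests nearly bounded.
Our local randomizer is a Gaussian variant of that of Duchi, Jordan, and Wainwright~\cite{DJW18}, and our rule for choosing a winner is that of Birg\'e~\cite{Bir06} and of Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS08}.

Expander decompositions are a standard tool in graph algorithms~\cite{ST11,BJS26}, and decompositions into small-set expanders appear in~\cite{ABS15}.
Finding an expander by maximizing a size-penalized density is an idea from extremal graph theory~\cite{KS96}.
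We maximize over vertex weightings rather than subsets, which gives a spectral inequality directly and avoids the quadratic loss of Cheeger's inequality.
The inequality is of the same type as a bound on the spectral profile~\cite{GMT06}.
Cutting a function into layers, and bounding the $L_1$ norm of the gradient of each layer through its energy, is the truncation method from analysis~\cite{BG89,BCLS95}.

\section{Preliminaries}\label{sec:pre}

The total variation distance is $\dtv(p,q)=\sup_S|p(S)-q(S)|=\frac12\|p-q\|_1$.
We write $q(f)$ for the mean of a function $f$ under $q$, and we set $\sign(0)=0$.

\begin{definition}[\cite{War65,KLNRS11}]
A randomized map $R$ is an \emph{$\ve$-local randomizer} if $\Pr[R(x)\in S]\le e^{\ve}\Pr[R(x')\in S]$ for all inputs $x,x'$ and events $S$.
In a \emph{non-interactive $\ve$-LDP protocol}, every user applies an $\ve$-local randomizer, fixed in advance, to their own sample, and the output is computed from the resulting messages.
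\end{definition}

The following lower bound is used only to show that our sample complexity is optimal.

\begin{theorem}[Theorem 3.3 of~\cite{GKK20}, building on~\cite{Ull18}]\label{thm:lb}
Let $\ve\in(0,1)$, $\alpha\ll1$, and $k\gg1$.
There is an instance of $k$-wise simple hypothesis testing on which every non-interactive $\ve$-LDP protocol with success probability at least $1/3$ needs $\Omega(k\log k/(\alpha^2\ve^2))$ samples.
\end{theorem}

We release unit vectors with a standard randomizer.

\begin{lemma}\label{lem:randomizer}
For $\ve\in(0,1]$, there is an $\ve$-local randomizer $R_\ve$ from the unit sphere of $\R^N$ to $\R^N$ with the following property.
If $Z_1,\dots,Z_m$ are i.i.d.\ unit vectors and $\bar Y=\frac1m\sum_jR_\ve(Z_j)$, then for every $u\ne0$ and $t>0$,
\[
\Pr\big[\,|\langle u,\bar Y\rangle-\E\langle u,Z_1\rangle|>t\,\big]\le2\exp\left(-\Omega\left(\frac{m\ve^2t^2}{\|u\|_2^2}\right)\right).
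\]
\end{lemma}

\begin{proof}
On input $z$, draw a standard Gaussian vector $G$.
Let $s=\sign\langle G,z\rangle$ with probability $e^\ve/(e^\ve+1)$, and let $s=-\sign\langle G,z\rangle$ otherwise.
Output $c_\ve sG$, where $c_\ve=\sqrt{\pi/2}\cdot\frac{e^\ve+1}{e^\ve-1}=O(1/\ve)$.
This is private because $G$ is independent of $z$ and, given $G$, the bit $s$ is a randomized response.
Since $\E[G\sign\langle G,z\rangle]=\sqrt{2/\pi}\,z$, the output has mean $z$.
Finally, $|\langle u,R_\ve(z)\rangle|=c_\ve|\langle u,G\rangle|$ almost surely.
Hence the variables $\langle u,R_\ve(Z_j)\rangle$ are independent with sub-Gaussian norm $O(\|u\|_2/\ve)$, and the claim is Hoeffding's inequality for sub-Gaussian variables.
\end{proof}

\section{Hypothesis Selection via Factorized Tests}\label{sec:protocol}

In this section, we reduce Theorem~\ref{thm:main} to the existence of suitable tests.
We take the domain $\cX$ to be finite; Remark~\ref{rmk:domain} removes this assumption.

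\begin{definition}\label{def:tests}
Let $E$ be a set of pairs $(a,b)$ with $1\le a<b\le k$.
An \emph{$(r,C,M)$-family of tests} for $E$ consists of vectors $(u_e)_{e\in E}$ and $(z_x)_{x\in\cX}$ in a finite-dimensional Euclidean space such that, with $f_e(x)=\langle u_e,z_x\rangle$,
\[
\|z_x\|_2\le1,\qquad\|u_e\|_2^2\le M,\qquad|f_e(x)|\le C,\qquad q_a(f_e)-q_b(f_e)=r
\]
for all $x\in\cX$ and $e=(a,b)\in E$.
\end{definition}

\begin{theorem}\label{thm:tests}
There are $C=O(\sqrt{\log k}\log\log k)$ and $M=O(k)$ with the following property.
If $r>0$ and $\|q_a-q_b\|_1\ge r$ for all $(a,b)\in E$, then $E$ has an $(r,C,M)$-family of tests.
\end{theorem}

We prove Theorem~\ref{thm:tests} in Section~\ref{sec:tests}.
By adding one coordinate on which every $u_e$ vanishes, we may assume that $\|z_x\|_2=1$ for all $x$.
Algorithm~\ref{alg:main} uses one family of tests for each scale of distances.
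The families depend only on $\cQ$ and $\alpha$, so all messages can be sent simultaneously.

\begin{algorithm}[h]
\caption{Non-interactive $\ve$-LDP hypothesis selection}\label{alg:main}
\hspace*{\algorithmicindent}\textbf{Input:} Distributions $q_1,\dots,q_k$, users with samples from $p$, parameters $\alpha,\beta,\ve$\\
\hspace*{\algorithmicindent}\textbf{Output:} A distribution $\hat q\in\cQ$
\begin{algorithmic}[1]
\For{$r\in\{\alpha,2\alpha,4\alpha,\dots\}$ with $r\le2$, in parallel}
\State Let $E_r=\{(a,b):a<b,\ r\le\|q_a-q_b\|_1<2r\}$.
\State Fix an $(r,C,M)$-family of tests $(u_e),(z_x)$ for $E_r$.
\State Take $\lceil KM\log(k/\beta)/(r^2\ve^2)\rceil$ fresh users, where $K$ is a large constant.
\State Each of them, holding $x$, sends $R_\ve(z_x)$. Let $\bar Y_r$ be the average of these messages.
\For{$e=(a,b)\in E_r$}
\State Say that $a$ \emph{beats} $b$ if $\langle u_e,\bar Y_r\rangle\ge\frac12(q_a(f_e)+q_b(f_e))$, and that $b$ beats $a$ otherwise.
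\EndFor
\EndFor
\State Let $\loss(a)=\max\{\|q_a-q_b\|_1:b\text{ beats }a\}$, where $\max\emptyset=0$.
\State \textbf{return} $q_{\hat a}$, where $\hat a$ minimizes $\loss$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:protocol}
Algorithm~\ref{alg:main} is non-interactive and $\ve$-LDP, and it uses $O(k\log(k/\beta)/(\alpha^2\ve^2))$ samples.
With probability at least $1-\beta$, every $a^*\in[k]$ satisfies
\[
\|q_{\hat a}-q_{a^*}\|_1\le\max\{\alpha,\ 8C\|p-q_{a^*}\|_1\}.
\]
\end{lemma}

\begin{proof}
Each user sends one message through $R_\ve$, and the group sizes decrease geometrically in $r$.
This gives the first sentence.

Every pair belongs to at most one $E_r$.
By Lemma~\ref{lem:randomizer} and a union bound, with probability at least $1-\beta$ we have $|\langle u_e,\bar Y_r\rangle-p(f_e)|\le r/4$ for all $r$ and all $e\in E_r$.
Suppose this holds, and let $D=\|p-q_{a^*}\|_1$.
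If $e\in E_r$ contains $a^*$, then
\[
|\langle u_e,\bar Y_r\rangle-q_{a^*}(f_e)|\le r/4+CD .
\]
When $r>4CD$, the right side is less than $r/2$, so $a^*$ wins the comparison.
Pairs in $E_r$ are at distance less than $2r$, and therefore $\loss(a^*)\le8CD$.
If $\|q_{\hat a}-q_{a^*}\|_1\ge\alpha$, then one of $\hat a$ and $a^*$ beats the other, and
\[
\|q_{\hat a}-q_{a^*}\|_1\le\max\{\loss(\hat a),\loss(a^*)\}=\loss(a^*)\le8CD.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:protocol} to an index $a^*$ with $\dtv(p,q_{a^*})=\OPT$.
The triangle inequality gives $\dtv(p,q_{\hat a})\le(1+8C)\cdot\OPT+\alpha$.
\end{proof}

\begin{remark}\label{rmk:domain}
On a general domain, fix densities of the $q_a$ with respect to their sum, and let each user replace $x$ by the finite list of bits $(\mathbf 1[q_a(x)>q_b(x)])_{a,b}$.
This preserves every distance $\|q_a-q_b\|_1$ and does not increase any $\|p-q_a\|_1$.
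Hence the conclusion of Lemma~\ref{lem:protocol} holds for the original distributions.
\end{remark}

\begin{remark}
If each user's Gaussian vector in Lemma~\ref{lem:randomizer} is drawn from public randomness, then each user needs to send only the bit $s$.
\end{remark}

\section{Factorized Tests via Expander Decompositions}\label{sec:tests}

In this section, we prove Theorem~\ref{thm:tests}.
Section~\ref{sec:reduction} reduces it to a statement about weighted graphs.
Section~\ref{sec:decomp} decomposes a weighted graph into expanding pieces, and Section~\ref{sec:piece} builds a test on one piece.
Section~\ref{sec:recursion} applies these two steps recursively.

We regard $E$ as the edge set of a graph on $[k]$, and assume that it is nonempty.
For $y:[k]\to\R$ and $e=(a,b)$, we write $\nabla y(e)=y(a)-y(b)$.
For a distribution $v$ on $E$, the symbol $\E_v$ denotes expectation over an edge $e=(a,b)$ drawn from $v$.
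Inequalities between measures on $E$ are meant edge by edge.

\subsection{A Reduction to Weighted Graphs}\label{sec:reduction}

The core of the construction is the following lemma, which does not mention the hypotheses.

\begin{lemma}\label{lem:graph}
There are an absolute constant $B$ and a number $C_0=O(\sqrt{\log k}\log\log k)$ with the following property.
For every distribution $w$ on $E$, there are a nonnegative measure $\bar w\le w$ of total mass at least $3/4$, vectors $(u_e)_{e\in E}$ in some $\R^N$, and a map $z$ from $\R^k$ to the unit ball of $\R^N$, such that the functions $F_y(e)=\langle u_e,z(y)\rangle$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $|F_y(e)|\le C_0$ for all $y$ and $e$;
\item $\E_w[F_y\nabla y]\ge\sum_e\bar w(e)|\nabla y(e)|$ for all $y$;
\item $\E_w\|u_e\|_2^2\le Bk$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tests}, given Lemma~\ref{lem:graph}]
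Call a system of vectors $(u_e),(z_x)$ \emph{admissible} if $\|z_x\|_2\le1$ and $|\langle u_e,z_x\rangle|\le C_0$ for all $e$ and $x$.
Define its payoff $P\in\R^E$ by
\[
P_e=\frac{s_e}{r}-\frac{\|u_e\|_2^2}{4Bk},\qquad\text{where }s_e=\sum_x\langle u_e,z_x\rangle\,(q_a(x)-q_b(x))\text{ for }e=(a,b).
\]
The set of payoffs is convex.
Indeed, given two admissible systems and $t\in[0,1]$, scale all vectors of the first by $\sqrt t$ and all vectors of the second by $\sqrt{1-t}$, and concatenate.

Let $w$ be a distribution on $E$.
Apply Lemma~\ref{lem:graph} and set $z_x=z(y_x)$, where $y_x(a)=q_a(x)$.
This system is admissible, and summing (ii) over $x$ gives
\[
\E_w[s_e]\ge\sum_{e=(a,b)}\bar w(e)\|q_a-q_b\|_1\ge\frac{3r}4 .
\]
By (iii), its payoff has $\E_w[P_e]\ge1/2$.

It follows that some payoff has $P_e>1/4$ for all $e$.
Otherwise, a hyperplane would separate the set of payoffs from the open convex set $(1/4,\infty)^E$.
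Its normal vector would be nonnegative, and after normalization it would be a distribution $w$ with $\E_w[P_e]\le1/4$ for every payoff.

For such a system, $s_e>r/4$ and $\|u_e\|_2^2\le4Bk\,s_e/r$.
Replacing each $u_e$ by $(r/s_e)u_e$ gives an $(r,4C_0,16Bk)$-family of tests.
\end{proof}

It remains to prove Lemma~\ref{lem:graph}.
We fix $w$ from now on.
Edges with $w(e)=0$ receive $u_e=0$ and are discarded, so we assume that $w$ is positive on $E$.

\subsection{A Fractional Expander Decomposition}\label{sec:decomp}

For a distribution $v$ on $E$ and a set $S\subseteq[k]$, let $T_v(S)$ be the $v$-mass of the edges with at least one endpoint in $S$.

\begin{definition}\label{def:expanding}
Let $\delta\in(0,1]$.
A distribution $v$ on $E$ is \emph{$\delta$-expanding} if there is a distribution $\pi$ on $[k]$ such that, for every $S\subseteq[k]$, we have $\pi(S)\le T_v(S)$, and every $g:[k]\to[0,\infty)$ which vanishes outside $S$ satisfies
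\begin{equation}\label{eq:expanding}
\big(1-\pi(S)^\delta\big)\,\E_v\big[\min\{g(a),g(b)\}^2\big]\le\pi(S)^\delta\,\E_v\big[(\nabla g)^2\big].
\end{equation}
\end{definition}

We say that vertex weights $\kappa:[k]\to[0,\infty)$ \emph{dominate} $v$ if
\[
v(e)\le w(e)\min\{\kappa(a),\kappa(b)\}\qquad\text{for all }e=(a,b)\in E .
\]
For example, $w$ is dominated by $\kappa\equiv1$, which has $\|\kappa\|_1=k$.
Claim~\ref{clm:leverage} will show that $\|\kappa\|_1$ bounds the cost of the tests that we build on $v$.

\begin{lemma}[Decomposition Lemma]\label{lem:decomp}
Let $\delta\in(0,1]$ and $\eta\in(0,1)$, and let $v$ be a distribution on $E$ dominated by $\kappa$.
There are finitely many $\delta$-expanding distributions $v_j$ and coefficients $c_j>0$ such that
\[
\sum_jc_jv_j\le v,\qquad\sum_jc_j\ge1-\eta,
\]
and each $v_j$ is dominated by some $\kappa_j$ with $\|\kappa_j\|_1\le(2k^\delta/\eta)\|\kappa\|_1$.
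\end{lemma}

\begin{proof}
We remove pieces greedily from a residual measure $\tilde v$, which is initially $v$.
Suppose that $\tilde v\le v$ has mass greater than $\eta$.
We will find a $\delta$-expanding distribution $v'$, supported within the support of $\tilde v$, and weights $\kappa'$ which dominate $v'$ and obey the stated bound.
We then subtract from $\tilde v$ the largest multiple of $v'$ that keeps it nonnegative.
Each step removes an edge from the support of $\tilde v$, so after finitely many steps its mass is at most $\eta$.

\smallskip\noindent\emph{Choosing the piece.}
Let $\harm(s,t)=2st/(s+t)$ be the harmonic mean, with $\harm(0,0)=0$.
Let $\theta=1/(1+\delta)$ and $\|f\|_\theta=(\sum_a|f(a)|^\theta)^{1/\theta}$.
For $\rho:[k]\to[0,\infty)$ which vanishes wherever $\kappa$ does, define
\[
H(\rho)=\sum_{e=(a,b)}\tilde v(e)\harm(\rho(a),\rho(b)).
\]
By compactness, $H$ attains a maximum $\Lambda$ subject to $\|\kappa\rho\|_\theta=1$, where products of functions are pointwise.
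Fix a maximizer $\rho$.
By homogeneity,
\begin{equation}\label{eq:max}
H(\rho')\le\Lambda\|\kappa\rho'\|_\theta\qquad\text{for all }\rho'\text{ in the domain of }H.
\end{equation}
Every edge in the support of $\tilde v$ has both endpoints in the support of $\kappa$.
Taking $\rho'$ to be the indicator of the latter, and using $\|\kappa\|_\theta\le k^\delta\|\kappa\|_1$, we get $\Lambda\ge\eta/(k^\delta\|\kappa\|_1)$.
Define
\[
v'(e)=\frac{\tilde v(e)\harm(\rho(a),\rho(b))}{\Lambda},\qquad\kappa'=\frac{2\kappa\rho}{\Lambda}.
\]
Then $v'$ is a distribution, and $\kappa'$ dominates it because $\harm(s,t)\le2\min\{s,t\}$.
Also $\|\kappa\rho\|_1\le\|\kappa\rho\|_\theta=1$, so $\|\kappa'\|_1\le2/\Lambda\le(2k^\delta/\eta)\|\kappa\|_1$.

\smallskip\noindent\emph{The vertex distribution.}
Let $\pi(a)=(\kappa(a)\rho(a))^\theta$, which is a distribution on $[k]$.
For $e=(a,b)$ in the support of $v'$, let
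\[
\lambda_{e,a}=\frac{\rho(b)}{\rho(a)+\rho(b)},\qquad\lambda_{e,b}=\frac{\rho(a)}{\rho(a)+\rho(b)}.
\]
Suppose that $\rho(a)>0$, and let $\rho'$ be $\rho$ with the value at $a$ multiplied by $t$.
The two sides of~\eqref{eq:max} agree at $t=1$, so their derivatives in $t$ agree there.
After division by $\Lambda$, this says that
\begin{equation}\label{eq:stationary}
\sum_{e\ni a}v'(e)\lambda_{e,a}=\pi(a).
\end{equation}
If $\rho(a)=0$, then both sides of~\eqref{eq:stationary} vanish.
Since $\lambda_{e,a}+\lambda_{e,b}=1$, summing over $a\in S$ gives $\pi(S)\le T_{v'}(S)$.

\smallskip\noindent\emph{Expansion.}
Let $g\ge0$ vanish outside $S$.
For $e=(a,b)$ in the support of $v'$, consider the weighted arithmetic and harmonic means
\[
A_e=\lambda_{e,a}g(a)^2+\lambda_{e,b}g(b)^2,\qquad h_e=\left(\frac{\lambda_{e,a}}{g(a)^2}+\frac{\lambda_{e,b}}{g(b)^2}\right)^{-1},
\]
where $h_e=0$ if $g(a)g(b)=0$.
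We claim that $A_e\le h_e+(\nabla g(e))^2$.
This is clear if $g(a)g(b)=0$.
Otherwise,
\[
A_e-h_e=(g(a)-g(b))^2\cdot\frac{\lambda_{e,a}\lambda_{e,b}\,(g(a)+g(b))^2}{\lambda_{e,b}g(a)^2+\lambda_{e,a}g(b)^2},
\]
and the fraction is at most $1$ by Cauchy--Schwarz, as $1/\lambda_{e,a}+1/\lambda_{e,b}=1/(\lambda_{e,a}\lambda_{e,b})$.

Next, $\harm(\rho(a)g(a)^2,\rho(b)g(b)^2)=h_e\harm(\rho(a),\rho(b))$.
We apply~\eqref{eq:max} to $\rho'=\rho g^2$, then H\"older's inequality, and then~\eqref{eq:stationary}:
\[
\E_{v'}[h_e]\le\Big(\sum_a\pi(a)g(a)^{2\theta}\Big)^{1/\theta}\le\pi(S)^\delta\sum_a\pi(a)g(a)^2=\pi(S)^\delta\,\E_{v'}[A_e].
\]
Therefore $(1-\pi(S)^\delta)\E_{v'}[h_e]\le\pi(S)^\delta\E_{v'}[(\nabla g)^2]$.
Since $h_e\ge\min\{g(a),g(b)\}^2$, this proves~\eqref{eq:expanding}.
\end{proof}

\subsection{A Test on a Single Piece}\label{sec:piece}

For a distribution $v$ on $E$, let $\mu_v(y)=v(\{e:\nabla y(e)\ne0\})$.
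The next lemma finds a gradient $\nabla\varphi$ which accounts for all the variation of $y$, apart from that of a sparse remainder $y'$.

\begin{lemma}\label{lem:piece}
Let $v$ be $\delta$-expanding, let $J\ge1$, and let $y:[k]\to\R$.
There are a nondecreasing function $\psi$ and a nondecreasing $1$-Lipschitz function $\chi$ such that $\varphi=\psi\circ y$ and $y'=\chi\circ y$ satisfy:
\begin{enumerate}[label=(\alph*)]
\item $\E_v[\nabla\varphi\,\nabla y]\ge\E_v\big[|\nabla y|-|\nabla y'|\big]$;
\item $|\nabla\varphi(e)|\le44\sqrt{J/\delta}$ for all $e$;
\item $\E_v[(\nabla\varphi)^2]\le26^2\sqrt{\mu_v(y)}$;
\item $\mu_v(y')\le2^{1-J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ be as in Definition~\ref{def:expanding}, and write $T=T_v$ and $\mu=\mu_v(y)$.
Subtracting a median from $y$, we may assume that $\{y>0\}$ and $\{y<0\}$ both have $\pi$-measure at most $1/2$.
We first treat the positive part $y_+=\max\{y,0\}$.

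Define $s_0=0$ and $s_{j+1}=s_j+\max\{1,\delta s_j/2\}$, and let $m$ be the first index with $s_m\ge J$.
Note that $s_j\ge j$.
Let
\[
t_j=\min\{t\ge0:T(\{y>t\})\le2^{-s_j}\},\qquad S_j=\{y>t_j\}.
\]
Then $0=t_0\le t_1\le\dots\le t_m$, and
\begin{equation}\label{eq:quantile}
T(S_j)\le2^{-s_j},\qquad T(\{y>t\})>2^{-s_{j+1}}\quad\text{for }t_j\le t<t_{j+1}.
\end{equation}
The $j$-th \emph{layer} is $g_j=\min\{(y-t_j)_+,d_j\}$, where $d_j=t_{j+1}-t_j$.
Thus $y_+=\sum_{j<m}g_j+(y-t_m)_+$.
For each $j<m$, we construct $\varphi_j$, a nondecreasing function of $y$, such that
\begin{equation}\label{eq:layer}
\E_v[\nabla\varphi_j\nabla y]\ge\E_v|\nabla g_j|,\qquad\E_v[(\nabla\varphi_j)^2]\le4\min\{2^{-j},\mu\}.
\end{equation}
If $d_j=0$, take $\varphi_j=0$.
Otherwise, there are two cases.

\smallskip\noindent\emph{Thin layers: $\delta s_j<2$.}
Here $s_j=j$ and $s_{j+1}=j+1$.
Write $\bar\jmath=\max\{1,j\}$, $\omega=\pi(S_j)^\delta$, and $\mathcal E=\E_v[(\nabla g_j)^2]$.
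We have $\pi(S_j)\le2^{-\bar\jmath}$ and $\delta\bar\jmath\le2$.
Since $1-2^{-t}\ge t/4$ on $[0,2]$, it follows that $1-\omega\ge\delta\bar\jmath/4$.

By~\eqref{eq:quantile} with $t$ just below $t_{j+1}$, the edges with an endpoint where $g_j=d_j$ have mass at least $2^{-j-1}$.
Using~\eqref{eq:expanding} in the last step, we obtain
\[
2^{-j-1}d_j^2\le\E_v\big[\max\{g_j(a),g_j(b)\}^2\big]\le2\E_v\big[\min\{g_j(a),g_j(b)\}^2\big]+2\mathcal E\le\frac{2\mathcal E}{1-\omega}.
\]
Hence $\mathcal E\ge2^{-j}d_j^2\,\delta\bar\jmath/16>0$.
Let $\mu_j=\mu_v(g_j)$, which is at most $\min\{2^{-j},\mu\}$, and set
\[
\varphi_j=\sqrt{\mu_j/\mathcal E}\;g_j .
\]
Then $\E_v[(\nabla\varphi_j)^2]=\mu_j$.
Since $\nabla g_j\nabla y\ge(\nabla g_j)^2$ on every edge, Cauchy--Schwarz gives
\[
\E_v[\nabla\varphi_j\nabla y]\ge\sqrt{\mu_j\mathcal E}\ge\E_v|\nabla g_j|.
\]
This proves~\eqref{eq:layer}.
Moreover, $|\nabla\varphi_j|\le d_j\sqrt{2^{-j}/\mathcal E}\le4/\sqrt{\delta\bar\jmath}$.
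All thin layers have $j<J$, so these bounds sum to at most $4(1+2\sqrt J)/\sqrt\delta\le12\sqrt{J/\delta}$.

\smallskip\noindent\emph{Thick layers: $\delta s_j\ge2$.}
Here $s_{j+1}=(1+\delta/2)s_j$.
Let $I$ be the mass of the edges with both endpoints in $S_j$.
Applying~\eqref{eq:expanding} to $g=\mathbf 1_{S_j}$ and rearranging gives
\[
I\le\pi(S_j)^\delta\,T(S_j)\le2^{-(1+\delta)s_j}\le\tfrac12\cdot2^{-s_{j+1}}.
\]
Set $\varphi_j=2\cdot\mathbf 1_{S_j}$.
The second inequality of~\eqref{eq:layer} is immediate.
For $t_j\le t<t_{j+1}$, the edges joining $\{y>t\}$ to the complement of $S_j$ have mass at least $T(\{y>t\})-I$.
By~\eqref{eq:quantile}, this is at least $\frac12T(\{y>t\})$.
Therefore
\[
\E_v[\nabla\varphi_j\nabla y]\ge\int_{t_j}^{t_{j+1}}T(\{y>t\})\,dt=\E_v\big[\max\{g_j(a),g_j(b)\}\big]\ge\E_v|\nabla g_j|,
\]
which proves~\eqref{eq:layer}.
A thick layer has $\sqrt{s_{j+1}}-\sqrt{s_j}\ge\sqrt{2/\delta}\cdot\delta/5\ge\sqrt\delta/4$.
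So there are at most $1+4\sqrt{J/\delta}$ thick layers with $j<m$, and their bounds $|\nabla\varphi_j|\le2$ sum to at most $10\sqrt{J/\delta}$.

\smallskip\noindent\emph{Combining the layers.}
Let $\varphi^+=\sum_{j<m}\varphi_j$ and $R^+=(y-t_m)_+$.
We have shown that $|\nabla\varphi^+|\le22\sqrt{J/\delta}$, and~\eqref{eq:quantile} gives $\mu_v(R^+)\le2^{-J}$.
Gradients of nondecreasing functions of $y$ never have opposite signs on an edge, so~\eqref{eq:layer} gives $\E_v[\nabla\varphi^+\nabla y]\ge\E_v[|\nabla y_+|-|\nabla R^+|]$.
It also gives
\[
\big(\E_v[(\nabla\varphi^+)^2]\big)^{1/2}\le\sum_{j\ge0}2\,(2^{-j}\mu)^{1/4}\le13\mu^{1/4}.
\]
The same construction applied to $-y$ yields $\varphi^-$ and $R^-$.
The functions $\varphi=\varphi^+-\varphi^-$ and $y'=R^+-R^-$ have the required form and satisfy (a)--(d).
\end{proof}

\subsection{A Recursive Construction with $O(\log\log k)$ Levels}\label{sec:recursion}

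We now prove Lemma~\ref{lem:graph}.
Let $L=\lceil\log\log k\rceil$, so that $\log k\le2^L\le2\log k$.
For $0\le i\le L$, set
\[
\delta_i=2^{i-L},\qquad J_i=48\cdot2^i,\qquad\eta_i=2^{-i-3}.
\]
These choices give $k^{\delta_i}\le2^{2^i}$ and $J_i/\delta_i\le96\log k$.

\subsubsection{The Construction}

We build a finite rooted tree which depends only on $w$.
Each node $\tau$ carries a distribution $v_\tau$ on $E$, weights $\kappa_\tau$ which dominate it, and a coefficient $c_\tau>0$.
The root is at level $-1$ and carries $w$, the weights $\kappa\equiv1$, and the coefficient $1$.
For $0\le i\le L$, the children of a node $\sigma$ at level $i-1$ are the pieces given by Lemma~\ref{lem:decomp} for $v_\sigma$, $\kappa_\sigma$, $\delta_i$, and $\eta_i$, with their coefficients multiplied by $c_\sigma$.
Thus
\begin{equation}\label{eq:nested}
\sum_{\tau\text{ child of }\sigma}c_\tau v_\tau\le c_\sigma v_\sigma .
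\end{equation}
Let $\cT_i$ be the set of nodes at level $i$.
By~\eqref{eq:nested}, $\sum_{\tau\in\cT_i}c_\tau v_\tau\le w$, and in particular $\sum_{\tau\in\cT_i}c_\tau\le1$.
We take
\[
\bar w=\sum_{\tau\in\cT_L}c_\tau v_\tau ,
\]
whose mass is at least $1-\sum_i\eta_i\ge3/4$.
For $\tau\in\cT_i$, the distribution $v_\tau$ is $\delta_i$-expanding, and
\begin{equation}\label{eq:kappa}
\|\kappa_\tau\|_1\le k\prod_{j=0}^i\frac{2k^{\delta_j}}{\eta_j}\le k\prod_{j=0}^i2^{2^j+j+4}\le k\cdot2^{10\cdot2^i}.
\end{equation}

Given $y\in\R^k$, we pass remainders down the tree.
The remainder at the root is $y$.
At a node $\tau\in\cT_i$ with $i\ge0$, let $y_\tau$ be the remainder at its parent.
Apply Lemma~\ref{lem:piece} to $v_\tau$, $\delta_i$, $J_i$, and $y_\tau$, obtaining a function $\varphi_\tau$ and the new remainder $y'_\tau$.
Define
\[
F^{(i)}_y(e)=\sum_{\tau\in\cT_i}\frac{c_\tau v_\tau(e)}{w(e)}\nabla\varphi_\tau(e)\quad(0\le i\le L),
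\qquad
F^{(L+1)}_y(e)=\sum_{\tau\in\cT_L}\frac{c_\tau v_\tau(e)}{w(e)}\sign(\nabla y'_\tau(e)),
\]
and let $F_y=\sum_{i=0}^{L+1}F_y^{(i)}$.

\subsubsection{Bounding the Range and the Correlation}

In each $F_y^{(i)}(e)$, the coefficients $c_\tau v_\tau(e)/w(e)$ are nonnegative and sum to at most $1$.
Lemma~\ref{lem:piece}(b) therefore gives
\[
|F_y(e)|\le44(L+1)\sqrt{96\log k}+1=O(\sqrt{\log k}\log\log k),
\]
which is part (i) of Lemma~\ref{lem:graph}.

For part (ii), note that $y_\tau$ is a nondecreasing $1$-Lipschitz function of $y$, and that $\varphi_\tau$ is a nondecreasing function of $y_\tau$.
Hence $\nabla\varphi_\tau\nabla y\ge\nabla\varphi_\tau\nabla y_\tau$ on every edge.
By Lemma~\ref{lem:piece}(a),
\[
\sum_{i=0}^L\E_w[F_y^{(i)}\nabla y]\ge\sum_{i=0}^L\sum_{\tau\in\cT_i}c_\tau\E_{v_\tau}\big[|\nabla y_\tau|-|\nabla y'_\tau|\big].
\]
The expression inside each expectation is nonnegative on every edge.
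By~\eqref{eq:nested}, the right side can only decrease if we replace each $c_\tau v_\tau$ by the sum of $c_\sigma v_\sigma$ over the leaves $\sigma$ in the subtree of $\tau$.
The terms then telescope along the path from the root to each leaf, and we get
\[
\sum_{i=0}^L\E_w[F_y^{(i)}\nabla y]\ge\sum_{\sigma\in\cT_L}c_\sigma\E_{v_\sigma}\big[|\nabla y|-|\nabla y'_\sigma|\big].
\]
Finally, $\sign(\nabla y'_\sigma)\nabla y\ge|\nabla y'_\sigma|$ on every edge, so $\E_w[F_y^{(L+1)}\nabla y]\ge\sum_{\sigma\in\cT_L}c_\sigma\E_{v_\sigma}|\nabla y'_\sigma|$.
Adding the last two inequalities proves (ii).

\subsubsection{Bounding the Norms}

It remains to write $F_y(e)=\langle u_e,z(y)\rangle$ with $\|z(y)\|_2\le1$ and $\E_w\|u_e\|_2^2=O(k)$.

For each node $\tau$, the gradients $\{\nabla\varphi:\varphi\in\R^k\}$, restricted to the support of $v_\tau$, form a subspace of $L_2(v_\tau)$.
Fix an orthonormal basis of this subspace, independently of $y$.
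Let $\Gamma_\tau(e)$ be the vector of values of the basis functions at $e$, with $\Gamma_\tau(e)=0$ if $v_\tau(e)=0$.
Let $\xi_\tau$ be the coordinate vector of $\nabla\varphi_\tau$.
Then $\nabla\varphi_\tau(e)=\langle\Gamma_\tau(e),\xi_\tau\rangle$ on the support of $v_\tau$, and $\|\xi_\tau\|_2^2=\E_{v_\tau}[(\nabla\varphi_\tau)^2]$.

The next claim uses the standard fact that the leverage scores of the edges inside a vertex set sum to at most the size of the set.

\begin{claim}\label{clm:leverage}
For every node $\tau$, we have $\displaystyle\sum_e\frac{v_\tau(e)^2}{w(e)}\|\Gamma_\tau(e)\|_2^2\le\|\kappa_\tau\|_1$.
\end{claim}

\begin{proof}
Let $\ell(e)=v_\tau(e)\|\Gamma_\tau(e)\|_2^2$.
The matrix with rows $\sqrt{v_\tau(e)}\,\Gamma_\tau(e)$ has orthonormal columns.
For $S\subseteq[k]$, consider the submatrix of rows with $e\subseteq S$.
It has operator norm at most $1$.
It has rank at most $|S|$, because on these edges $\nabla\varphi$ depends only on the restriction of $\varphi$ to $S$.
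Its squared Frobenius norm $\sum_{e\subseteq S}\ell(e)$ is therefore at most $|S|$.
Since $\kappa_\tau$ dominates $v_\tau$, the sum in the claim is at most
\[
\sum_{e=(a,b)}\ell(e)\min\{\kappa_\tau(a),\kappa_\tau(b)\}=\int_0^\infty\sum_{e\subseteq\{\kappa_\tau>t\}}\ell(e)\,dt\le\int_0^\infty|\{\kappa_\tau>t\}|\,dt=\|\kappa_\tau\|_1.\qedhere
\]
\end{proof}

We can now show that the sparsity of the remainders outweighs the growth in~\eqref{eq:kappa}.
Let $B=26^2\cdot2^{12}$.

\begin{claim}\label{clm:level}
For each $0\le i\le L+1$, we can write $F_y^{(i)}(e)=\langle u_e^{(i)},z^{(i)}(y)\rangle$, where $u^{(i)}_e$ does not depend on $y$ and
\[
\E_w\|u_e^{(i)}\|_2^2\le k\cdot2^{10\cdot2^i},\qquad\|z^{(i)}(y)\|_2^2\le B\cdot2^{-12\cdot2^i}.
\]
\end{claim}

\begin{proof}
For $i\le L$, take the concatenations
\[
u_e^{(i)}=\Big(\sqrt{c_\tau}\,\frac{v_\tau(e)}{w(e)}\,\Gamma_\tau(e)\Big)_{\tau\in\cT_i},\qquad z^{(i)}(y)=\big(\sqrt{c_\tau}\,\xi_\tau\big)_{\tau\in\cT_i}.
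\]
The first bound follows from Claim~\ref{clm:leverage}, from~\eqref{eq:kappa}, and from $\sum_{\tau\in\cT_i}c_\tau\le1$.
By Lemma~\ref{lem:piece}(c) and Cauchy--Schwarz,
\[
\|z^{(i)}(y)\|_2^2\le26^2\sum_{\tau\in\cT_i}c_\tau\sqrt{\mu_{v_\tau}(y_\tau)}\le26^2\Big(\sum_{\tau\in\cT_i}c_\tau\mu_{v_\tau}(y_\tau)\Big)^{1/2}.
\]
For $i=0$, this is at most $26^2=B\cdot2^{-12}$.
For $i\ge1$, every child $\tau$ of $\sigma$ has $y_\tau=y'_\sigma$.
So~\eqref{eq:nested} and Lemma~\ref{lem:piece}(d) give
\[
\sum_{\tau\in\cT_i}c_\tau\mu_{v_\tau}(y_\tau)\le\sum_{\sigma\in\cT_{i-1}}c_\sigma\mu_{v_\sigma}(y'_\sigma)\le2^{1-J_{i-1}}=2^{1-24\cdot2^i},
\]
and the second bound follows.

For $i=L+1$, use one coordinate for each edge.
Let $u_e^{(L+1)}$ be the $e$-th standard basis vector divided by $\sqrt{w(e)}$, and let $z^{(L+1)}(y)=\big(\sqrt{w(e)}\,F_y^{(L+1)}(e)\big)_{e\in E}$.
Then $\E_w\|u_e^{(L+1)}\|_2^2=|E|\le k^2\le k\cdot2^{2^L}$.
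Since $|F_y^{(L+1)}|\le1$,
\[
\|z^{(L+1)}(y)\|_2^2\le\E_w|F_y^{(L+1)}|\le\sum_{\sigma\in\cT_L}c_\sigma\mu_{v_\sigma}(y'_\sigma)\le2^{1-J_L}=2^{1-24\cdot2^{L+1}}.\qedhere
\]
\end{proof}

To finish, let $\gamma_i=2^{11\cdot2^i}/B$ and concatenate the levels:
\[
u_e=\big(\gamma_i^{-1/2}u_e^{(i)}\big)_{i=0}^{L+1},\qquad z(y)=\big(\gamma_i^{1/2}z^{(i)}(y)\big)_{i=0}^{L+1}.
\]
Then $\langle u_e,z(y)\rangle=F_y(e)$, and Claim~\ref{clm:level} gives
\[
\|z(y)\|_2^2\le\sum_{i\ge0}2^{-2^i}\le1,\qquad\E_w\|u_e\|_2^2\le Bk\sum_{i\ge0}2^{-2^i}\le Bk.
\]
This proves part (iii) and completes the proof of Lemma~\ref{lem:graph}.
Theorems~\ref{thm:tests} and~\ref{thm:main} follow.\qed

\medskip
We do not know how far the factor can be lowered.
By Lemma~\ref{lem:protocol} and its proof, a positive answer to the following question would give a constant factor with $\tilde O(k)$ samples, as asked in~\cite{KPRW25}.

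\begin{question}
Does Theorem~\ref{thm:tests} hold with $C=O(1)$ and $M=k\cdot\mathrm{polylog}(k)$?
\end{question}

\begin{thebibliography}{KLNRS11}

\bibitem[ABS15]{ABS15}
Sanjeev Arora, Boaz Barak, and David Steurer.
Subexponential algorithms for unique games and related problems.
{\em Journal of the ACM}, 62(5), 2015.

\bibitem[BCLS95]{BCLS95}
Dominique Bakry, Thierry Coulhon, Michel Ledoux, and Laurent Saloff-Coste.
Sobolev inequalities in disguise.
{\em Indiana University Mathematics Journal}, 44(4), 1995.

\bibitem[BG89]{BG89}
Lucio Boccardo and Thierry Gallou\"et.
Non-linear elliptic and parabolic equations involving measure data.
{\em Journal of Functional Analysis}, 87(1), 1989.

\bibitem[Bir06]{Bir06}
Lucien Birg\'e.
Model selection via testing: an alternative to (penalized) maximum likelihood estimators.
{\em Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 42(3), 2006.

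\bibitem[BJS26]{BJS26}
Nikhil Bansal, Arun Jambulapati, and Thatchaphol Saranurak.
Expander decomposition with almost optimal overhead.
arXiv:2602.15015, 2026.

\bibitem[BKSW19]{BKSW19}
Mark Bun, Gautam Kamath, Thomas Steinke, and Zhiwei Steven Wu.
Private hypothesis selection.
In {\em NeurIPS}, 2019.

\bibitem[DJW18]{DJW18}
John C. Duchi, Michael I. Jordan, and Martin J. Wainwright.
Minimax optimal procedures for locally private estimation.
{\em Journal of the American Statistical Association}, 113(521), 2018.

\bibitem[DL01]{DL01}
Luc Devroye and G\'abor Lugosi.
{\em Combinatorial Methods in Density Estimation}.
Springer, 2001.

\bibitem[ENU20]{ENU20}
Alexander Edmonds, Aleksandar Nikolov, and Jonathan Ullman.
The power of factorization mechanisms in local and central differential privacy.
In {\em STOC}, 2020.

\bibitem[GG71]{GG71}
D. J. H. Garling and Yehoram Gordon.
Relations between some constants associated with finite dimensional Banach spaces.
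{\em Israel Journal of Mathematics}, 9, 1971.

\bibitem[GKK$^+$20]{GKK20}
Sivakanth Gopi, Gautam Kamath, Janardhan Kulkarni, Aleksandar Nikolov, Zhiwei Steven Wu, and Huanyu Zhang.
Locally private hypothesis selection.
In {\em COLT}, 2020. arXiv:2002.09465.

\bibitem[GMT06]{GMT06}
Sharad Goel, Ravi Montenegro, and Prasad Tetali.
Mixing time bounds via the spectral profile.
{\em Electronic Journal of Probability}, 11, 2006.

\bibitem[GNCI26]{GNCI26}
Elena Ghazi, Jawad Nasser, Flavio Calmon, and Ibrahim Issa.
Sort, partition, randomize: Optimal binary hypothesis testing under local differential privacy.
arXiv:2606.07443, 2026.

\bibitem[KLNRS11]{KLNRS11}
Shiva Prasad Kasiviswanathan, Homin K. Lee, Kobbi Nissim, Sofya Raskhodnikova, and Adam Smith.
What can we learn privately?
{\em SIAM Journal on Computing}, 40(3), 2011.

\bibitem[KPRW25]{KPRW25}
Gautam Kamath, Alireza F. Pour, Matthew Regehr, and David P. Woodruff.
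Query-efficient locally private hypothesis selection via the Scheffe graph.
arXiv:2509.16180, 2025.

\bibitem[KS96]{KS96}
J\'anos Koml\'os and Endre Szemer\'edi.
Topological cliques in graphs II.
{\em Combinatorics, Probability and Computing}, 5(1), 1996.

\bibitem[KST26]{KST26}
Satyen Kale, Amirreza Shaeiri, and Kunal Talwar.
Statistically optimal and near linear time hypothesis selection.
arXiv:2611.30003, 2026.

\bibitem[MS08]{MS08}
Satyaki Mahalanabis and Daniel \v{S}tefankovi\v{c}.
Density estimation in linear time.
In {\em COLT}, 2008.

\bibitem[PAA24]{PAA24}
Alireza F. Pour, Hassan Ashtiani, and Shahab Asoodeh.
Sample-optimal locally private hypothesis selection and the provable benefits of interactivity.
In {\em COLT}, 2024. arXiv:2312.05645.

\bibitem[Rav26]{Rav26}
Nikhil Ravi.
Structure and complexity of optimal locally private channels for M-ary hypothesis testing.
arXiv:2612.28090, 2026.

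\bibitem[ST11]{ST11}
Daniel A. Spielman and Shang-Hua Teng.
Spectral sparsification of graphs.
{\em SIAM Journal on Computing}, 40(4), 2011.

\bibitem[Ull18]{Ull18}
Jonathan Ullman.
Tight lower bounds for locally differentially private selection.
arXiv:1802.02638, 2018.

\bibitem[War65]{War65}
Stanley L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
{\em Journal of the American Statistical Association}, 60(309), 1965.

\bibitem[Yat85]{Yat85}
Yannis G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
{\em The Annals of Statistics}, 13(2), 1985.

\end{thebibliography}

\end{document}
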